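\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\pmark}{\mathcal{P}_{\mathrm{mark}}}
\newcommand{\Lone}{\Lambda_{\mathrm{one}}}
\newcommand{\Lall}{\Lambda_{\mathrm{all}}}
\newcommand{\Lle}{\Lambda_{\le}}

\begin{document}

\title{Asymptotics of Binary Fingerprinting: Optimal Code Lengths for Large Coalitions under Symmetric Memoryless Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine optimal lengths of binary fingerprinting codes, up to a factor $1+o(1)$, for $n$ users and $c\to\infty$ colluders who use an unknown memoryless, colluder-symmetric attack under the marking assumption. In this model the capacity-achieving log-likelihood decoder of Laarhoven has asymptotic length $2c^2\ln n$.

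For catching one colluder, with a fixed error probability and $c\le n^{1-\Omega(1)}$, we show that the optimal length is $\frac{8}{\pi^2}c^2(\sqrt{\ln n}-\sqrt{\ln c})^2$. For catching all of $c\le n/2$ colluders, with $c$ known and error probability $\eps$ bounded away from $1$, it is $2c^2(\sqrt{\ln n}+\sqrt{\ln(c/\eps)})^2$ if $\eps\ge c/n$, and $4c^2\ln(nc/\eps)$ otherwise. We also find the length for catching all colluders when $c$ is only an upper bound on their number. Simple decoders attain these lengths. The lower bounds hold for all non-adaptive codes and all decoders, even if the decoder is told the attack.
\end{abstract}

\section{Introduction}

\subsection{Fingerprinting}

\IEEEPARstart{A}{distributor} who wants to trace leaked content can hide a different code word in the copy of each user. A coalition of users can answer by mixing their copies. A fingerprinting scheme should identify members of the coalition from the mixture, using code words that are as short as possible.

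The usual benchmark is the fingerprinting capacity, which describes a fixed coalition in a population that tends to infinity. It does not say what happens when the coalition grows with the population or when the error probability is very small. We study these regimes, and find that catching one colluder and catching all of them have different costs.

\subsection{Model}

We use the game of \cite{laarhoven}. There are $n$ users, and the coalition $\C$ is a uniformly random set of $c$ of them.

\subsubsection{Encoder}
Using a secret random key, independent of $\C$, the distributor gives each user $j$ a word $x_j\in\{0,1\}^\ell$. All words are chosen before any pirate output is seen. We place no other restriction on the encoder.

\subsubsection{Collusion channel}
If the colluders hold $z$ ones in position $i$, they output $Y_i=1$ with probability $\theta_z$, independently of the other positions. The attack is thus memoryless and symmetric in the colluders. The marking assumption \cite{boneh} requires $\theta_0=0$ and $\theta_{|\C|}=1$. We write $\pmark$ for the set of these attacks.

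\subsubsection{Decoder}
From the key and the output, the distributor computes a set $\C'$ of accused users. A \emph{simple} decoder scores each code word separately. A \emph{joint} decoder is arbitrary. The distributor \emph{catches one} if $\varnothing\ne\C'\subseteq\C$, and \emph{catches all} if $\C'=\C$. A scheme has error $\eps$ if it reaches its goal with probability at least $1-\eps$ for every $\bm\theta\in\pmark$. The size $c$ is known, except in the \emph{unknown-size game}, where one scheme must catch all for every size $1\le|\C|\le c$.

\subsection{Related work}

Tardos \cite{tardos} constructed codes of length $O(c^2\ln(n/\eps))$. The capacity analyses of Amiri and Tardos \cite{amiri} and Huang and Moulin \cite{huang} lead to the length $2c^2\ln n$, where first $n\to\infty$ and then $c\to\infty$. Oosterwijk et al.\ \cite{oosterwijk} reached this length with a simple decoder, and Ibrahimi et al.\ \cite{ibrahimi} bounded its error probabilities for catching one colluder. Moulin \cite{moulin} gave random-coding exponents for catching one or all members of a coalition of fixed size. Likelihood-based scores are studied in \cite{meerwald,skoric}.

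Our starting point is the work of Laarhoven \cite{laarhoven}. For a known attack, his Theorem~1 gives a length at which the log-likelihood decoder accuses an innocent user with probability at most $\eps_1$ and misses all colluders with probability at most $\eps_2$. For the interleaving attack $\theta_z=z/c$ and large $c$, this length is
\begin{equation}\label{eq:old}
2c^2\ln\Big(\frac n{\eps_1}\Big)\,\frac{1+\sqrt\gamma-\gamma}{1-\sqrt\gamma},\qquad \gamma=\frac{\ln(1/\eps_2)}{\ln(n/\eps_1)}<1 .
\end{equation}
His Theorem~3 states that the decoder for this attack is universal, with asymptotic length $2c^2\ln n$ against all of $\pmark$. Error bounds for the universal decoder are left open there.

The expressions $\sqrt{\ln n}\pm\sqrt{\ln c}$ below are familiar from Gaussian sequence models, where they govern exact support recovery \cite{butucea,gao} and detection by the largest observation \cite{donoho}. Our dependence on $\eps$ has the shape of the reliability function of a very noisy channel \cite{gallager}. Those results do not settle the present game, because the attack is unknown and the encoder may correlate the code words in any way.

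\subsection{Contributions and outline}

Throughout, let $a=\ln n$, $a'=\ln(n/\eps)$ and $b=\ln(c/\eps)$, and put
\[
\Lone=\big(\sqrt{\ln n}-\sqrt{\ln c}\big)^2,\qquad
\Lall=\begin{cases}(\sqrt a+\sqrt b)^2&\text{if }b\le a,\\ 2(a+b)&\text{if }b\ge a,\end{cases}\qquad
\Lle=\big(\sqrt{a'}+\sqrt b\big)^2 .
\]
Our main result is that the lengths in Table~\ref{tab} are optimal in the above model. For fixed error, the first line improves on $2c^2\ln n$ by a factor of at least $\pi^2/4$. The other lines show that $(2+o(1))c^2\ln n$ positions suffice to catch all colluders exactly when $c/\eps=n^{o(1)}$.

\begin{table}[!ht]
\renewcommand{\arraystretch}{1.3}
\caption{Optimal lengths against $\pmark$ as $c\to\infty$, for any fixed $\delta\in(0,1)$.\label{tab}}
\centering
\begin{tabular}{lll}\toprule
Goal & Range & Optimal length\\\midrule
Catch one & $c\le n^{1-\delta}$, \ $\eps\in(0,1)$ fixed & $(8/\pi^2+o(1))\,c^2\Lone$\\
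Catch all, size $c$ & $c\le n/2$, \ $0<\eps\le1-\delta$ & $(2+o(1))\,c^2\Lall$\\
Catch all, size at most $c$ & $c\le n/2$, \ $0<\eps\le1-\delta$ & $(2+o(1))\,c^2\Lle$\\\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:all} gives a universal decoder that catches all colluders, with explicit error bounds. Section~\ref{sec:one} gives the shorter scheme for catching one. Section~\ref{sec:lower} proves the lower bounds. Sections~\ref{sec:disc} and~\ref{sec:open} contain a discussion and open problems.

\section{Simple universal decoding: catching all colluders}\label{sec:all}

\subsection{The interleaving decoder, retuned}

We use the arcsine encoder without cut-offs. In each position, draw $\phi$ uniformly from $(0,\pi/2)$ and give the users independent bits with mean $p=\sin^2\phi$. Fix $\kappa\in(0,1)$ and $\rho>0$, and define
\begin{equation}\label{eq:w}
U(x,p)=\frac{x-p}{\sqrt{p(1-p)}},\qquad w_1(\phi)=\kappa\tan\big(\kappa(\tfrac\pi2-\phi)\big),\qquad w_0(\phi)=-\kappa\tan(\kappa\phi).
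\end{equation}
The score of user $j$ is $S_j=\sum_i g(x_{j,i},y_i,p_i)$, where
\[
g(x,y,p)=\ln\Big(1+\frac{U(x,p)\,w_y(\phi)}{(1+\rho)c}\Big).
\]
The limiting case $\kappa=1$, $\rho=0$ is the universal decoder of \cite{laarhoven}. Taking $\rho>0$ tunes it to a larger coalition. Taking $\kappa<1$ bounds the weights: $|w_y|\le B:=\kappa\tan(\kappa\pi/2)$. The weights satisfy
\begin{equation}\label{eq:ode}
w_y'=-(\kappa^2+w_y^2),\qquad w_1(\pi/2)=w_0(0)=0 .
\end{equation}

\subsection{Theoretical evaluation}

For $c\ge2$ put
\[
\lambda=\kappa^2-B^2e_c-\frac{6\kappa^4}{c},\qquad\text{where } e_k=\frac{1+\frac12\ln k}{\sqrt k}.
\]
For every $c\ge 2$ we have $\lambda>0$ if $\kappa$ is small enough. The next lemma is proved by integrating over the bias, as in \cite{tardos}. The point of \eqref{eq:ode} is that the main terms depending on the attack then cancel.

\begin{lemma}\label{lem:moment}
Let $\lambda>0$. For every coalition of size $k\le c$, every $\bm\theta\in\pmark$ and every colluder $j$,
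\[
\E\, e^{-\rho S_j}\le\exp\Big(-\frac{\rho}{1+\rho}\cdot\frac{\lambda\ell}{2c^2}\Big).
\]
\end{lemma}

\begin{IEEEproof}
Consider one position. Let $U_1,\dots,U_k$ be the colluders' values of $U$, and put $W=w_Y(\phi)$, $h=U_1W$ and $\vartheta_y(\phi)=\pr(Y=y\mid\phi)$. The derivative of $\ln(p^x(1-p)^{1-x})$ in $\phi$ is $2U(x,p)$. By symmetry,
\begin{equation}\label{eq:deriv}
\vartheta_y'(\phi)=2k\,\E[U_1\mathbf 1_{Y=y}\mid\phi].
\end{equation}
The marking assumption gives $\vartheta_1(0)=\vartheta_0(\pi/2)=0$. So $w_y\vartheta_y$ vanishes at both ends, and integration by parts with \eqref{eq:ode} gives
\begin{equation}\label{eq:first}
2k\,\E h=\frac2\pi\sum_y\int_0^{\pi/2}w_y\vartheta_y'\,d\phi=\kappa^2+\E W^2 .
\end{equation}

If the colluders hold $Z$ ones, then $\frac1k\sum_jU_j^2=1+R$ with $R=\frac{(1-2p)(Z-kp)}{kp(1-p)}$. Given $\phi$, the variable $R$ has mean zero, is at least $-1$, and has variance at most $1/(kp(1-p))$. Its positive part therefore satisfies $\E[R_+\mid\phi]\le\min\{1,1/(\sqrt k\sin2\phi)\}$. Now $\sin2\phi\ge\frac4\pi\min\{\phi,\frac\pi2-\phi\}$, and the right side is uniform on $(0,1)$. Integrating gives $\E R_+\le e_k$. Hence
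\[
\E h^2=\E[(1+R)W^2]\le\E W^2+B^2e_k .
\]
Since $ke_k$ is increasing in $k$, combining this with \eqref{eq:first} yields
\begin{equation}\label{eq:quad}
2c\,\E h-\E h^2\ge\frac ck\,(\kappa^2-B^2e_c)\ge\kappa^2-B^2e_c .
\end{equation}

The variable $h$ is negative only if the colluder's bit differs from $Y$. In that case $\tan(\kappa u)\le\kappa\tan u$ gives $h\ge-\kappa^2$. Let $t=\rho/(1+\rho)$ and $\psi(u)=(1+u/(1+\rho))^{-\rho}$, so that $e^{-\rho g}=\psi(h/c)$. We have $\psi'(0)=-t$ and $\psi''\le t$ on $[0,\infty)$. On $[-1/c,0]$ we have $\psi''\le t(1-1/c)^{-2}\le t(1+6/c)$. By Taylor's theorem and \eqref{eq:quad},
\[
\E\,e^{-\rho g}\le1-\frac tc\,\E h+\frac t{2c^2}\Big(\E h^2+\frac{6\kappa^4}c\Big)\le1-\frac{t\lambda}{2c^2}.
\]
The positions are independent, so the lemma follows.
\end{IEEEproof}

\begin{theorem}\label{thm:all}
Let $2\le c<n$, $\lambda>0$, $\bm\theta\in\pmark$ and $\eps,\eps_1,\eps_2\in(0,1)$.
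\begin{enumerate}
\item[(i)] Let $|\C|\le c$. Put $\eta=\ln(n/\eps_1)$ and $\rho=\sqrt{\ln(c/\eps_2)/\eta}$, and accuse all users with $S_j\ge\eta$. If
\[
\ell\ge\frac{2c^2}\lambda\Big(\sqrt{\ln(n/\eps_1)}+\sqrt{\ln(c/\eps_2)}\Big)^2,
\]
then some innocent user is accused with probability at most $\eps_1$, and some colluder is missed with probability at most $\eps_2$.
\item[(ii)] Let $|\C|=c$. Put $\rho=\min\{1,\sqrt{b/a}\}$, and accuse the $c$ users with the highest scores. If $\ell\ge2c^2\Lall/\lambda$, then $\pr(\C'\ne\C)\le\eps$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Condition on the biases, the colluders' words and the output. For an innocent user the values of $U$ are then independent with mean zero, so $\E e^{S_j}=1$. Thus some innocent score reaches a given level $s$ with conditional probability at most $\min\{1,ne^{-s}\}$.

For (i), take $s=\eta$. The assumption on $\ell$ says that $\lambda\ell/(2c^2)\ge(1+\rho)^2\eta$. By Lemma~\ref{lem:moment}, a given colluder is missed with probability at most $e^{\rho\eta-\rho(1+\rho)\eta}=e^{-\rho^2\eta}=\eps_2/c$. Now take a union bound.

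For (ii), an error requires an innocent score to reach the score $S_j$ of some colluder. Following Gallager \cite{gallager}, we use $\min\{1,u\}\le u^\rho$. Since $\frac\rho{1+\rho}\Lall=\rho a+b$, the error probability is at most $c\,n^\rho\,\E e^{-\rho S_j}\le ce^{-b}=\eps$.
\end{IEEEproof}

\subsection{Asymptotic code lengths}

The choice $\kappa=1-c^{-1/6}$ gives $B\le c^{1/6}$ and $\lambda=1-O(c^{-1/6}\ln c)$. Part (ii), and part (i) with $\eps_1=\eps_2=\eps/2$, then give the upper bounds in the last two lines of Table~\ref{tab}.

To compare with \eqref{eq:old}, take $\rho=\sqrt\gamma$ in the proof of (i) and omit the union bound. This gives the guarantee of \cite[Theorem~1]{laarhoven} against every $\bm\theta\in\pmark$ with a single decoder, at length $(2+o(1))c^2\ln(n/\eps_1)(1+\sqrt\gamma)^2$. The last factor is smaller than the one in \eqref{eq:old} by $\gamma^{3/2}/(1-\sqrt\gamma)$, and the bound remains valid for $\gamma\ge1$.

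\section{Simple universal decoding: catching one colluder}\label{sec:one}

\subsection{Designing the scheme}

To catch one colluder it is enough to examine a small random part of the population. We call these users \emph{probes}. They receive fair bits in most positions, while the other users move the coalition's tally through its whole range.

Fix $\kappa\in(0,1)$, and fix $\xi>0$ with $2B\xi<\frac\pi2(\kappa^2-\kappa^4)$. Make each user a probe independently with probability $1/\ln c$. Put $\bar k=c/\ln c$, $\alpha=\xi/(4\bar k)$ and $\eta=\ln(n\ln n)$. The code has three blocks of independent positions. Only probes can be accused.

\begin{itemize}
\item The \emph{main block} has $\ell_0=\lceil8c^2\Lone/(\pi^2\kappa^6)\rceil$ positions. In each, draw $\phi$ uniformly from $(0,\pi/2)$. Probes get independent fair bits, and the other users get independent bits with mean $2\phi/\pi$. Put $U_{j,i}=2x_{j,i}-1$, $W_i=w_{y_i}(\phi_i)$ and $V=\sum_iW_i^2$. Accuse probe $j$ if $S_j:=\sum_iU_{j,i}W_i\ge\sqrt{2V\eta}$.
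\item The \emph{first end block} has $\lceil8\eta/\alpha^2\rceil$ positions. In each, draw $\phi$ uniformly from $(0,\pi/4)$. Probes get independent bits with mean $p=\sin^2\phi$, and the other users get $0$. Accuse probe $j$ if $\sum_i\ln(1+\alpha U(x_{j,i},p_i)y_i)\ge\eta$.
\item The \emph{second end block} is built like the first, with the symbols $0$ and $1$ exchanged.
\end{itemize}

\subsection{Theoretical evaluation}

\begin{theorem}\label{thm:one}
Fix $\delta>0$ and let $c\to\infty$ with $c\le n^{1-\delta}$. There is a scheme of length $(8/\pi^2+o(1))c^2\Lone$ with a simple decoder that catches one colluder with probability $1-o(1)$, uniformly over coalitions of size $c$ and attacks in $\pmark$.
\end{theorem}

\begin{IEEEproof}
We have $\Lone=\Theta(\ln n)$, so the end blocks have length $o(\ell_0)$. It suffices to show that the scheme succeeds for each fixed $\kappa$, since we can then let $\kappa\to1$ slowly.

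Each block accuses a given innocent probe with probability at most $e^{-\eta}$. This is Hoeffding's inequality in the main block and Markov's inequality in the end blocks. So with probability $1-o(1)$ no innocent user is accused.

With probability $1-o(1)$ the number $k$ of probes in $\C$ lies in $[\bar k/2,2\bar k]$. Condition on such a set of probes, and call the guilty ones $1,\dots,k$. Let $\vartheta_y(\phi)=\pr(Y=y\mid\phi)$ in the main block.

\emph{Case 1: $\vartheta_1(0)\ge\xi$ or $\vartheta_0(\pi/2)\ge\xi$.} By symmetry assume the former. In the first end block, $\pr(Y=1\mid\phi)$ equals $0$ at $\phi=0$ and $\vartheta_1(0)$ at $\phi=\pi/4$. Integrating the identity \eqref{eq:deriv} for this block gives $\E[U_1Y]=2\vartheta_1(0)/(\pi k)\ge4\alpha/\pi$. Also $U_1\ge-1$ and $\E U_1^2=1$. So for large $c$,
\[
\E\frac1{1+\alpha U_1Y}\le1-\frac{4\alpha^2}\pi+\frac{\alpha^2}{1-\alpha}\le1-\frac{\alpha^2}4 .
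\]
Probe $1$ is therefore missed with probability at most $e^\eta e^{-2\eta}=o(1)$.

\emph{Case 2: $\vartheta_1(0)<\xi$ and $\vartheta_0(\pi/2)<\xi$.} We first bound the mean score in the main block. Let $v=\E W^2$. It is at least $\E\min\{w_0^2,w_1^2\}$, a positive constant, so $V=(1+o(1))\ell_0v$ with probability $1-o(1)$. Put
\[
D_y(\phi)=\pr(Y=y\mid x_1=1,\phi)-\pr(Y=y\mid x_1=0,\phi)=2\,\E[U_1\mathbf 1_{Y=y}\mid\phi].
\]
Bessel's inequality for the orthonormal variables $U_1,\dots,U_k$ gives $|D_y|\le2/\sqrt k$.

Let $\tilde\vartheta_y(\phi)$ be the probability of output $y$ if probe $1$ is instead given a bit with mean $2\phi/\pi$. Then $|\tilde\vartheta_y-\vartheta_y|\le1/\sqrt k$. In this experiment $c-k+1$ colluders have that mean, so symmetry gives $\tilde\vartheta_y'=\frac2\pi(c-k+1)D_y$. Integrating by parts with \eqref{eq:ode}, we get for large $c$
\begin{align}
2(c-k+1)\,\E[U_1W]=\sum_y\int_0^{\pi/2}w_y\tilde\vartheta_y'\,d\phi
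&\ge\frac\pi2(\kappa^2+v)-2B\xi-o(1)\notag\\
&\ge\frac\pi2(\kappa^4+v)\ge\pi\kappa^2\sqrt v .\label{eq:mean}
\end{align}
By the choice of $\ell_0$, this implies $\E S_1\ge\kappa^{-1}\sqrt{2\Lone\,\ell_0v}$.

Next we show that some guilty probe scores well above the mean. In each position, generate the bits of the $k$ guilty probes by drawing a tally $z\sim\mathrm{Bin}(k,\frac12)$ and an independent uniform ordering of these probes, and giving ones to the first $z$. Build signs $U'_{j,i}$ from the same ordering and a fresh independent tally $z'$. The attack sees only tallies, so the $U'_{j,i}$ are independent fair signs, independent of all $W_i$. Moreover $\pr(U_{j,i}\ne U'_{j,i})=\E|z-z'|/k\le k^{-1/2}$.

Let $S_j'=\sum_iU'_{j,i}W_i$. Then $S_j-S_j'$ is a sum of independent bounded terms, with mean $\E S_1$ and variance $O(\ell_0/\sqrt k)$. By Bernstein's inequality and a union bound, with probability $1-o(1)$ we have $S_j\ge S_j'+\E S_1-\sqrt{\ell_0}$ for all $j\le k$.

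Kolmogorov's lower exponential bound \cite[Section~5.2]{stout} says that a sum of independent centered terms, bounded by $B$ and with total variance $V$, exceeds $u\sqrt V$ with probability at least $e^{-(1+o(1))u^2/2}$ when $u\to\infty$ and $uB/\sqrt V\to0$. Given the $W_i$, the $S_j'$ are independent sums of this kind. Hence $\max_jS_j'\ge(1-o(1))\sqrt{2V\ln k}$ with probability $1-o(1)$. Since $\ln k\sim\ln c$, with probability $1-o(1)$,
\[
\max_{j\le k}\frac{S_j}{\sqrt{2V}}\ge(1-o(1))\big(\kappa^{-1}\sqrt{\Lone}+\sqrt{\ln c}\big)\ge(1+\Omega(1))\sqrt{\ln n}>\sqrt\eta .
\]
So a colluder is accused.
\end{IEEEproof}

\section{Joint informed decoding: lower bounds}\label{sec:lower}

In this section the encoder and decoder are arbitrary, and both may depend on the attack.

\subsection{Smooth attacks}

Let $F\in C^2[0,1]$ satisfy $F(0)=0$, $F(1)=1$ and $0<F<1$ on $(0,1)$, and put $G=F(1-F)$. We call $F$ \emph{smooth} if
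\begin{equation}\label{eq:smooth}
G(u)=O(u^6(1-u)^6),\qquad u(1-u)|F'(u)|=O(G(u)),\qquad F''(u)^2=O(G(u)).
\end{equation}
The \emph{attack $F$} is $\theta_z=F(z/|\C|)$, which lies in $\pmark$. By \eqref{eq:smooth}, the Fisher information $J=(F')^2/G$ extends continuously to $[0,1]$. Put
\[
J_{\max}=\max_uJ(u),\qquad J_F=\max_u u(1-u)J(u).
\]

For the next two lemmas, fix a smooth $F$ and $\xi\in(0,\frac12)$. We consider a sequence of deterministic codes with $c\to\infty$ and $\ell=O(c^2\Lambda)$, where $\Lambda\to\infty$, and we put $E=(1-\xi)\Lambda$. Asymptotic estimates are uniform over users, sets of users and positions. For a set $S$ of users, let $\bar x_S$ be the average of their words and let $q_S=F(\bar x_S)$, coordinatewise. The output law $P_S$ of coalition $S$ is the product law with means $q_S$. The letter $A$ denotes a set of $c-1$ users, and $A+j=A\cup\{j\}$.

The second condition in \eqref{eq:smooth} says that $\ln\frac F{1-F}$ is a Lipschitz function of $\ln\frac u{1-u}$. So for $\zeta=o(1)$,
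\begin{equation}\label{eq:lip}
|u'-u|\le\zeta u(1-u)\quad\Longrightarrow\quad|F(u')-F(u)|=O(\zeta)G(u)\ \text{ and }\ G(u')=(1+O(\zeta))G(u).
\end{equation}
If $\min\{u,1-u\}\ge\frac12c^{-1/2}$ and $|u'-u|\le1/c$, then \eqref{eq:lip} holds with $\zeta=O(c^{-1/2})$. The mean value theorem then gives
\begin{equation}\label{eq:fisher}
\frac{(F(u')-F(u))^2}{G(u)}=(J(u')+o(1))(u'-u)^2 .
\end{equation}
Let $I_A$ be the set of positions with $c^{-1/2}\le\bar x_{A,i}\le1-c^{-1/2}$. In any other position, under $P_A$ and every $P_{A+j}$, the output is the bit nearest to $\bar x_{A,i}$, except with probability at most some $\nu=\Theta(c^{-3})$. Note that $(1-\nu)^\ell=e^{-o(\Lambda)}$.

\subsection{Finding the last colluder}

A \emph{local family} on a set $I$ of positions consists of a base point $r\in(0,1)^I$ and vectors $v_1,\dots,v_N$ with
\[
\max_{j,i}\frac{|v_{j,i}|}{r_i(1-r_i)}=o(1),\qquad\|v_j\|^2:=\sum_{i\in I}\frac{v_{j,i}^2}{r_i(1-r_i)}\le2E .
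\]
Let $Q_v$ be the product law with means $r+v$. The first lemma is a version of Arimoto's converse \cite{arimoto}.

\begin{lemma}\label{lem:holder}
Suppose that the restrictions to $I_A$ of $N$ laws $P_{A+j}$ are the laws $Q_{v_j}$ of a local family. Then for disjoint events $D_j$ and fixed $t>0$,
\[
\frac1N\sum_jP_{A+j}(D_j)\le N^{-t/(1+t)}e^{tE+o(\Lambda)} .
\]
\end{lemma}

\begin{IEEEproof}
Let $R$ be the product law that equals $Q_0$ on $I_A$ and gives probability $\nu$ to the unlikely bit elsewhere. A second-order expansion in each position of $I_A$ gives
\[
\sum_yP_{A+j}(y)^{1+t}R(y)^{-t}\le(1-\nu)^{-t\ell}\,e^{(1+o(1))t(1+t)\|v_j\|^2/2}\le e^{t(1+t)E+o(\Lambda)} .
\]
By H\"older's inequality, $P_{A+j}(D_j)\le R(D_j)^{t/(1+t)}e^{tE+o(\Lambda)}$. Average over $j$, using concavity and $\sum_jR(D_j)\le1$.
\end{IEEEproof}

For a local family and $T>0$, define $m_j(y)=\min\{TQ_0(y),Q_{v_j}(y)\}$ and
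\[
\Sigma_T=\sum_y\sum_jm_j(y),\qquad\Delta_T=\sum_y\Big(\sum_jm_j(y)-\max_jm_j(y)\Big).
\]
Without the truncation at $TQ_0$, the ratio $\Delta_T/N$ would be the least error probability for guessing $j$. The next lemma adapts the sphere-packing and straight-line arguments of Shannon, Gallager and Berlekamp \cite{sgb} to the truncated laws.

\begin{lemma}\label{lem:overlap}
Every local family satisfies the following.
\begin{enumerate}
\item[(i)] If $s\in[0,1]$ and $T=e^{(2s-1)E}$, then $\Sigma_T\ge Ne^{-(1-s)^2E-o(\Lambda)}$ and $\Delta_T\ge\Sigma_T-T$.
\item[(ii)] Let $N\to\infty$ and $\beta\in[0,1]$. If $\beta=0$, or if $\ln N\ge\beta E/4+\Omega(\Lambda)$, then $\Delta_1\ge Ne^{-(2-\beta)E/4-o(\Lambda)}$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Let $u,v$ lie in the convex hull of $0,v_1,\dots,v_N$. Under $Q_u$, the variable $\ln(Q_u/Q_v)$ has mean $(\frac12+o(1))\|u-v\|^2$ and variance $O(\Lambda)$. By Chebyshev's inequality,
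\begin{equation}\label{eq:change}
Q_v(y)\ge Q_u(y)\,e^{-\|u-v\|^2/2-o(\Lambda)}\quad\text{with $Q_u$-probability }1-o(1).
\end{equation}
The same holds on any subset of the positions. For (i), apply \eqref{eq:change} with $u=sv_j$ and $v\in\{0,v_j\}$, and note that $\sum_y\max_jm_j(y)\le T$.

For (ii), put each position in a first part with probability $\beta$, independently, and otherwise in a second part. Each term of $\|v_j\|^2$ is at most $1$. By Chebyshev's inequality there is a split for which at least half of the $v_j$ have squared norm at most $2\beta E+o(\Lambda)$ on the first part, and at most $H:=2(1-\beta)E+o(\Lambda)$ on the second, with $H>0$. Discard the other $v_j$, which can only decrease $\Delta_1$.

Mark objects on the two parts by one and two primes. With $T=1$ we have $m_j(y)\ge m_j'(y')m_j''(y'')$. The proof of (i) with $s=\frac12$ gives $\Sigma_1'\ge Ne^{-\beta E/4-o(\Lambda)}$. If $\beta=0$, the first part is empty and $\Sigma_1'\ge N/2$. In both cases $\Sigma_1'\to\infty$. Let $M=\lceil(\Sigma_1')^{1/2}\rceil$.

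Among any $M$ of the vectors $v_j''$, two have inner product $\iota\ge-H/(M-1)$, because their sum has nonnegative squared norm. For such a pair $j,k$, put $u=t(v_j''+v_k'')$ with $t=H/(2H+2\max\{\iota,0\})$. Then
\[
\|u\|^2\le2t^2(H+\iota),\qquad\|u-v_j''\|^2,\ \|u-v_k''\|^2\le H-2t(1-t)(H+\iota).
\]
Both right sides equal $tH\le H/2$ if $\iota\ge0$, and are at most $H/2+o(\Lambda)$ otherwise. So \eqref{eq:change} gives $\sum_{y''}\min\{m_j'',m_k''\}\ge e^{-H/4-o(\Lambda)}$. Any index set $X$ contains at least $(|X|-M)/2$ disjoint such pairs. Therefore
\begin{equation}\label{eq:pairs}
\sum_{y''}\ \min_k\sum_{j\in X\setminus\{k\}}m_j''(y'')\ge\frac{|X|-M}2\,e^{-H/4-o(\Lambda)} .
\end{equation}
Apply \eqref{eq:pairs} to $X=\{j:m_j'(y')>\omega\}$, integrate over $0<\omega<Q_0'(y')$, and sum over $y'$. A minimum of integrals is at least the integral of the minimum. Hence $\Delta_1\ge\frac12(\Sigma_1'-M)e^{-H/4-o(\Lambda)}$, which proves (ii).
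\end{IEEEproof}

\subsection{Catching one colluder}

\begin{theorem}\label{thm:lowone}
Fix a smooth $F$ and $\eps,\delta\in(0,1)$, and let $c\to\infty$ with $c\le n^{1-\delta}$. Every scheme that catches one colluder with probability at least $1-\eps$ against $F$ has $\ell\ge(8-o(1))c^2\Lone/J_{\max}$.
\end{theorem}

\begin{IEEEproof}
Put $\Lambda=\Lone$. Suppose that $\ell\le8(1-2\xi)c^2\Lambda/J_{\max}$ along a sequence, for some fixed $\xi\in(0,\frac12)$. Fix the best value of the distributor's randomness, and let $D_j$ be the event that $j$ is the smallest accused user. Averaging over $A$ gives a set $A$ with
\[
\frac1{n-c+1}\sum_{j\notin A}P_{A+j}(D_j)\ge\frac{1-\eps}c .
\]
On $I_A$ take $r=F\big(((c-1)\bar x_A+\frac12)/c\big)$ and $v_j=q_{A+j}-r$. By \eqref{eq:lip} and \eqref{eq:fisher} this is a local family, since $\|v_j\|^2\le(J_{\max}+o(1))\ell/(4c^2)\le2E$. For every fixed $t>0$, Lemma~\ref{lem:holder} gives
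\[
(1-\xi)\Lambda\ge\frac{\ln n}{1+t}-\frac{\ln c}t-o(\ln n).
\]
Pass to a subsequence with $\ln c/\ln n\to\sigma^2$, where $0\le\sigma<1$, and divide by $\ln n$. In the limit take $t=\sigma/(1-\sigma)$, or let $t\downarrow0$ if $\sigma=0$. We get $(1-\xi)(1-\sigma)^2\ge(1-\sigma)^2$, a contradiction.
\end{IEEEproof}

\subsection{Catching all colluders}

The term $\ln c$ in $b$ reflects the $c$ chances of missing a colluder. For an arbitrary code these events may be strongly dependent. To handle this, we turn the decoder into a very reliable list decoder for a slightly less noisy channel. A short list cannot contain many pairs of neighboring coalitions.

The use of reverse hypercontractivity to smooth decoding sets is due to Liu, van Handel and Verd\'u \cite{liu}. We need the following form.

\begin{lemma}\label{lem:rhc}
Let $Z$ be a vector of independent bits, and obtain $Y$ by passing each $Z_i$ independently through a channel $K_i$. Suppose that $K_i(z,y)\ge\alpha\pr(Y_i=y)>0$ for all $i,z,y$, where $0<\alpha<1$. For a nonempty event $D$ put $f(z)=\pr(Y\in D\mid Z=z)$. Then $\E f(Z)^{-\alpha/2}\le1/\pr(Y\in D)$.
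\end{lemma}

\begin{IEEEproof}
Let $P=\bigotimes P_i$ be the law of $Y$. Let $\mathsf N$ be the Markov operator that resamples each coordinate from $P_i$ with probability $\alpha$. Mossel, Oleszkiewicz and Sen \cite[Corollary~1.11]{mos} prove that $\|\mathsf N\varphi\|_{L^q(P)}\ge\|\varphi\|_{L^p(P)}$ for positive $\varphi$, whenever $q<p<1$ and $1-\alpha\le(1-p)/(1-q)$. Taking $p=-q=\alpha/2$ and $\varphi\downarrow\mathbf 1_D$ gives $\E_P(\mathsf N\mathbf 1_D)^{-\alpha/2}\le1/P(D)$.

The channel $K_i'=(K_i-\alpha P_i)/(1-\alpha)$ also maps the law of $Z_i$ to $P_i$, and $f=(\bigotimes K_i')\mathsf N\mathbf 1_D$. Jensen's inequality completes the proof.
\end{IEEEproof}

\begin{theorem}\label{thm:lowall}
Fix a smooth $F$ and $\delta\in(0,1)$, and let $c\to\infty$ with $n\ge2c$ and $0<\eps\le1-\delta$. Every scheme that catches all of $c$ colluders with probability at least $1-\eps$ against $F$ has $\ell\ge(2-o(1))c^2\Lall/J_F$. If the same scheme also does so for $c-1$ colluders, then $\ell\ge(2-o(1))c^2\Lle/J_F$.
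\end{theorem}

\begin{IEEEproof}
We refer to the two claims as the known-size and unknown-size cases, with $\Lambda=\Lall$ and $\Lambda=\Lle$ respectively. In both, $\Lambda\ge\ln(n/\eps)$. Suppose that $\ell\le2(1-2\xi)c^2\Lambda/J_F$ along a sequence, for some fixed $\xi\in(0,\frac12)$. We pass to subsequences freely. If $\ln(1/\eps)=o(\ln n)$, then $\Lle\sim\Lall$ and the second claim follows from the first. So in the unknown-size case we assume $\ln(1/\eps)=\Omega(\ln n)$. Fix $\tau\in(0,1)$ with
\begin{equation}\label{eq:tau}
(1+\tau)(1-2\xi)<(1-\tau)^2(1-\xi).
\end{equation}

\emph{Step 1: many local families.} Fix the distributor's randomness so that the average error is at most $\eps$. In the unknown-size case, fix it so that the two average errors sum to at most $2\eps$. Call a set $S$ \emph{good} if the decoder errs with probability at most $\eps'$ under $P_S$. Here $\eps'=\eps/(1-\delta/2)$ for known size, and $\eps'=\eps\ln(1/\eps)$ for unknown size. In both cases $\eps\le\eps'\le1-\delta/2$ and $\eps'=\eps e^{o(\Lambda)}$. By Markov's inequality, at least a fraction $\delta/2$ of the $c$-sets is good. In the unknown-size case, a fraction $1-o(1)$ of the sets of each size is good.

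Call $j$ \emph{light} in a $c$-set $C\ni j$ if
\[
\sum_iJ(\bar x_{C,i})(x_{j,i}-\bar x_{C,i})^2\le(1+\tau)J_F\ell .
\]
The average of $(x_{j,i}-\bar x_{C,i})^2$ over $j\in C$ is $\bar x_{C,i}(1-\bar x_{C,i})$. So every $C$ has at least $\tau c/2$ light members.

Let $\mathcal G$ be any family of good $c$-sets containing at least a fraction $\delta/3$ of all $c$-sets. Put
\[
\mathcal N_A=\{j\notin A:\ A+j\in\mathcal G,\ j\text{ is light in }A+j\}.
\]
By double counting, $|\mathcal N_A|/(n-c+1)$ has average at least $\delta\tau/6$. Call $A$ \emph{rich} if $|\mathcal N_A|\ge\delta\tau n/24$ and, in the unknown-size case, $A$ is good. A fraction $\Omega(1)$ of all $(c-1)$-sets is rich.

For $C=A+j$ we have $\bar x_C-\bar x_A=(x_j-\bar x_C)/(c-1)$. Let $I$ be any set of positions on which $\min\{\bar x_{A,i},1-\bar x_{A,i}\}\ge\frac12c^{-1/2}$. For $j\in\mathcal N_A$, \eqref{eq:fisher} and \eqref{eq:tau} give
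\begin{equation}\label{eq:energy}
\sum_{i\in I}\frac{(q_{A+j,i}-q_{A,i})^2}{q_{A,i}(1-q_{A,i})}\le(1+\tau+o(1))\frac{J_F\ell}{c^2}\le(1-\Omega(1))(1-\tau)^2\,2E .
\end{equation}
In particular $r=q_A$ and $v_j=q_{A+j}-q_A$, for $j\in\mathcal N_A$, form a local family on $I_A$.

Steps 2--5 prove the following claim. For every $T>0$ there is a local family with $N=\Omega(n)$ and
\begin{equation}\label{eq:key}
\Delta_T\le\eps\,(n/c+T)\,e^{o(\Lambda)} ,
\end{equation}
and in the unknown-size case \eqref{eq:key} holds with $\Sigma_T$ in place of $\Delta_T$. The $o(\Lambda)$ term does not depend on $T$.

\emph{Step 2: the claim when $\Lambda>\ln^2c$.} Take the local family of any rich $A$. Condition on the outputs outside $I_A$ taking their likely values. The decoder becomes a function of the outputs on $I_A$, with error at most $\eps e^{o(\Lambda)}$ under each $Q_{v_j}$. Bound $m_j(y)$ by $Q_{v_j}(y)$ whenever the decoder does not return $A+j$. This covers all but at most one $j$, so $\Delta_T\le n\eps e^{o(\Lambda)}$. In the unknown-size case, the remaining terms sum to at most $T$ times the error under $Q_0$. Since $c=e^{o(\Lambda)}$, the claim follows.

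\emph{Step 3: a less noisy channel.} In Steps 3--5 assume $\Lambda\le\ln^2c$, so that $\ell=O(c^2\ln^2c)$, and put $L=\ln^3c$. Let $p$ be the average of all $n$ code words. Put $q=F(p)$ and $I=\{i:c^{-1/2}\le p_i\le1-c^{-1/2}\}$. Chernoff bounds hold for sampling without replacement \cite{hoeffding}. Hence all but a fraction $\ell e^{-\Omega(c^{1/10})}=o(1)$ of the $c$-sets $C$ satisfy
\begin{equation}\label{eq:typ}
|\bar x_{C,i}-p_i|\le c^{-1/5}p_i(1-p_i)\quad(i\in I),\qquad|\bar x_{C,i}-p_i|\le c^{-1/2}\quad(i\notin I).
\end{equation}
Let $\mathcal G$ consist of the good sets that satisfy \eqref{eq:typ}. Rich sets then satisfy \eqref{eq:typ} up to a factor $2$. Below, $S$ is a member of $\mathcal G$ or a rich set.

Under $P_S$, with probability $1-O(\ell c^{-3})=1-o(1)$, every output outside $I$ is the bit nearest to $p_i$. Condition on this event and keep only the positions in $I$. Each good $S$ now has error at most $(1+o(1))\eps'$. By \eqref{eq:lip}, $q_{S,i}=q_i+o(1)q_i(1-q_i)$ on $I$. So we may define $P_S^+$ as the product law with means
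\[
q_S^+=q+\frac{q_S-q}{1-\tau}.
\]
By \eqref{eq:energy}, each rich $A$ gives a local family with $Q_0=P_A^+$ and $Q_{v_j}=P_{A+j}^+$ for $j\in\mathcal N_A$. Write $\Delta_T(A)$ and $\Sigma_T(A)$ for its two overlap sums.

Let $K$ be the channel that, independently in each position $i$ and with probability $\tau$, replaces the bit by a fresh bit with mean $q_i$. It maps $P_S^+$ to $P_S$. For $C\in\mathcal G$, let $f_C(z)$ be the probability that the decoder returns $C$ when $z$ is first passed through $K$. In the unknown-size case, let $\mathcal A$ be the family of rich sets and define $f_A$ in the same way.

\emph{Step 4: decoding $c-1$ users when the size is known.} Here the decoder need not work for $c-1$ users, so we simulate an extra colluder. By averaging, some user $k$ lies in $\mathcal N_A$ for a fraction $\Omega(1)$ of the rich sets $A$. Let $\mathcal A$ be the family of these sets. Put $d_i=F'(p_i)(x_{k,i}-p_i)/c$. By \eqref{eq:smooth}, $|d_i|=O(c^{-1/2})q_i(1-q_i)$. Define $\tilde K$ like $K$, but with fresh bits of mean $q_i+d_i/\tau$. It maps $P_A^+$ to the product law $\tilde P_A$ with means $q_A+d$.

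We compare $\tilde P_A$ with $P_{A+k}$. By the mean value theorem,
\[
q_{A+k,i}-q_{A,i}=F'(u_i)(x_{k,i}-\bar x_{A,i})/c,
\]
where $u_i$ and $\bar x_{A,i}$ are within $2c^{-1/5}p_i(1-p_i)$ of $p_i$. Both $|F'|$ and $|F''|$ are $O(\sqrt G)$. So the means of the two laws in position $i$ differ by $O(c^{-6/5})\sqrt{q_i(1-q_i)}$. By \eqref{eq:lip} they also differ by $O(c^{-1/2})q_i(1-q_i)$. Thus $\tilde P_A/P_{A+k}=\prod_i(1+\zeta_i)$, where under $P_{A+k}$ the $\zeta_i$ are independent and centered, with $|\zeta_i|=O(c^{-1/2})$ and $\E\zeta_i^2=O(c^{-12/5})$. It follows that
\[
\E\big(\tilde P_A/P_{A+k}\big)^L\le\prod_i\E e^{L\zeta_i}\le\exp\big(O(L^2\ell c^{-12/5})\big)=1+o(1).
\]
By H\"older's inequality, under $\tilde P_A$ the decoder fails to return $A+k$ with probability at most $(1+o(1))(\eps')^{1-1/L}$. This is $(1+o(1))\eps'$, since $\ln(1/\eps')\le\ln^2c$. Let $f_A(z)$ be the probability that the decoder returns $A+k$ when $z$ is first passed through $\tilde K$.

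\emph{Step 5: counting edges.} In both cases we now have $|\mathcal A|=\Omega\big(\binom n{c-1}\big)$, as well as $\sum_{C\in\mathcal G}f_C\le1$ and $\sum_{A\in\mathcal A}f_A\le1$. For $S\in\mathcal G\cup\mathcal A$, the mean of $1-f_S$ under $P_S^+$ is at most $(1+o(1))\eps'\le1-\delta/3$. All the Bernoulli means involved are $q_i+o(1)q_i(1-q_i)$, so Lemma~\ref{lem:rhc} applies to $K$ and $\tilde K$ with $\alpha=\tau/2$. Markov's inequality gives
\begin{equation}\label{eq:tails}
P_S^+(f_S\le\tfrac12)\le3\eps',\qquad P_S^+(f_S<e^{-L})\le\frac3\delta\,e^{-\tau L/4}\le\frac\eps n .
\end{equation}

Join each $A\in\mathcal A$ to $A+j$ for all $j\in\mathcal N_A$. This is a subgraph of the $n$-dimensional hypercube. Fix $z\in\{0,1\}^I$. Give the vertices the masses $\mu(C)=P_C^+(z)$ and $\mu(A)=TP_A^+(z)$, and let the weight of an edge be the smaller mass of its endpoints. Call $S$ \emph{sure} if $f_S(z)>\frac12$, \emph{listed} if $e^{-L}\le f_S(z)\le\frac12$, and \emph{unlisted} otherwise. There are at most $2e^L$ listed vertices, and at most one sure vertex of each size. We bound the edge weights by type.
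\begin{itemize}
\item Edges with an unlisted endpoint weigh at most $n$ times the total unlisted mass.
\item Edges between a listed and a sure vertex weigh at most the total listed mass, since each vertex has at most one sure neighbor.
\item Any $m$ vertices of a hypercube span at most $\frac12m\log_2m$ edges \cite{harper}. Apply this to the listed vertices of mass above $\omega$, and integrate over $\omega>0$. So edges between listed vertices weigh at most $L$ times the total listed mass.
\item At most one edge joins two sure vertices. If $A$ is its smaller endpoint, its weight is at most the maximum that is subtracted in $\Delta_T(A)$. In the unknown-size case there is no such edge, because the $f_S$ of both sizes together sum to at most $1$.
\end{itemize}
Summing over $z$ and using \eqref{eq:tails}, we obtain
\[
\sum_{A\in\mathcal A}\Delta_T(A)\le O(L\eps')\left[\binom nc+T\binom n{c-1}\right].
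\]
In the unknown-size case the same holds for $\Sigma_T(A)$. Divide by $|\mathcal A|$. Since $L=e^{o(\Lambda)}$, this proves \eqref{eq:key}.

\emph{Step 6: the contradiction.} Note that $ne^{-(1-\xi)b}=\eps(n/c)e^{\xi b}$. For known size there are three cases.

If $b=o(a)$, then $\Lambda\sim a$. Apply Lemma~\ref{lem:holder} with $t=\xi$ to the local family of a rich set from Step~1. It gives
\[
\frac\delta2\le\exp\Big(\xi a\Big(1-\xi-\frac1{1+\xi}\Big)+o(a)\Big)\to0 ,
\]
which is false.

If $\Omega(a)\le b\le a$, take $s=\sqrt{a/\Lambda}$ in Lemma~\ref{lem:overlap}(i), so that $T=e^{(1-\xi)(a-b)}$. Then
\[
\Sigma_T\ge ne^{-(1-\xi)b-o(\Lambda)}=\eps(n/c)e^{\xi b-o(\Lambda)}=Te^{\xi a-o(\Lambda)} .
\]
As $\Delta_T\ge\Sigma_T-T$ and $a,b=\Omega(\Lambda)$, this contradicts \eqref{eq:key}.

If $b>a$, use Lemma~\ref{lem:overlap}(ii). When $a=\Omega(b)$ take $\beta=2a/(a+b)$, so that $\beta E/4=(1-\xi)a$. When $a=o(b)$ take $\beta=0$. Either way $\Delta_1\ge ne^{-(1-\xi)b-o(\Lambda)}$, which contradicts \eqref{eq:key} with $T=1$.

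For unknown size we have $a',b=\Omega(\Lambda)$. Take $s=\sqrt{a'/\Lambda}$ in Lemma~\ref{lem:overlap}(i), so that $T=e^{(1-\xi)(a'-b)}$. Then $\Sigma_T\ge\eps(n/c)e^{\xi b-o(\Lambda)}=\eps Te^{\xi a'-o(\Lambda)}$. This contradicts the version of \eqref{eq:key} for $\Sigma_T$.
\end{IEEEproof}

\subsection{Asymptotic code lengths}

It remains to choose the attacks. The angle substitution below follows the Fisher information analysis of Huang and Moulin \cite{huang}.

\begin{corollary}
As $c\to\infty$, the optimal lengths of binary non-adaptive schemes against $\pmark$ are those of Table~\ref{tab}, uniformly in the ranges given there. The worst-case lengths are the same if the attack is announced to the distributor in advance.
\end{corollary}

\begin{IEEEproof}
The upper bounds follow from Theorems~\ref{thm:all} and~\ref{thm:one}. For the lower bounds, fix $\xi>0$.

Choose an increasing $C^2$ bijection $\chi$ of $[0,\frac\pi2]$ with $\chi(\phi)=\arcsin(\sin^6\phi)$ near $0$, with $\chi(\frac\pi2-\phi)=\frac\pi2-\chi(\phi)$, and with $\chi'\le1+\xi$. This is possible because the prescribed end pieces can be arbitrarily short. Define $F(\sin^2\phi)=\sin^2\chi(\phi)$. Then $F(u)=1-F(1-u)=u^6$ for small $u$, so $F$ is smooth. Differentiation gives $u(1-u)J(u)=\chi'(\phi)^2$ at $u=\sin^2\phi$. Hence $J_F\le(1+\xi)^2$, and we apply Theorem~\ref{thm:lowall}.

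Next choose an increasing $C^2$ bijection $\chi:[0,1]\to[0,\frac\pi2]$ with $\chi(u)=\arcsin(u^3)$ near $0$, with $\chi(1-u)=\frac\pi2-\chi(u)$, and with $\chi'\le\frac\pi2+\xi$. Then $F=\sin^2\chi$ is smooth, and $J=4(\chi')^2\le(\pi+2\xi)^2$. We apply Theorem~\ref{thm:lowone}. Letting $\xi\to0$ completes the proof.
\end{IEEEproof}

\section{Discussion}\label{sec:disc}

\subsection{Catching all colluders}

In the worst case over $\pmark$, joint decoding, knowledge of the attack and encoders that are not bias-based give no gain in the leading term. For $c=n^\beta$ with $0<\beta<1$ and fixed error, the optimal length is asymptotically $2(1+\sqrt\beta)^2c^2\ln n$. Knowing the exact coalition size matters only when $\ln(1/\eps)$ is at least of order $\ln n$. When $\ln(1/\eps)/\ln n\to\infty$, it halves the length.

\subsection{Catching one colluder}

Theorem~\ref{thm:one} does not conflict with the capacity results. These require the error to vanish for fixed $c$, whereas our scheme fails when the coalition contains no probe. That event becomes negligible only as $c$ grows. The scheme also relies on the symmetry of the attack. Colluders who recognize the probes among them and discard those copies fall outside $\pmark$, and Theorem~\ref{thm:one} makes no claim about catching them.

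\section{Open problems}\label{sec:open}

\subsection{Other error requirements}

We have not determined the optimal length for catching one colluder when the error is very small or when $c=n^{1-o(1)}$. Nor have we shown that Theorem~\ref{thm:all}(i) is optimal over all codes when $\eps_1$ and $\eps_2$ are of very different sizes.

\subsection{Small coalitions and larger alphabets}

The estimate $\lambda=1-O(c^{-1/6}\ln c)$ converges slowly, and practical coalition sizes call for a finer analysis near $p=0$ and $p=1$. It would also be natural to extend Table~\ref{tab} to non-binary codes.

\end{document}
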